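# THE PRICE OF FORWARD SELECTION IN SEQUENTIAL TESTS FOR TREATMENT BY COVARIATE INTERACTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Treatment by covariate interactions can be sought by forward selection, testing the strongest remaining covariate as if the earlier choices had been fixed in advance. We show that this calibration can have familywise error rate and ordered false discovery rate arbitrarily close to one, even in a randomized trial with weakly correlated covariates. We then determine the cost of valid stopping, in the worst case over designs, for the Gaussian linear model with known variance that arises as a local limit of such trials. With $p$ covariates, the smallest threshold for the squared statistic at step $t=o(p)$ that controls familywise error is asymptotically $2\max(1,t-2)\log(p/t)$. A constant threshold $2c\log p$ with $c\ge4$ has limiting worst-case false discovery rate $1/c$. Changing the test does not remove the price. For fixed $K\ge4$ there are designs on which every valid rule, for some coefficients and with non-vanishing probability, stops within $K$ steps while an omitted covariate has squared noncentrality nearly $2(K-2)\log p$. Finally, we give a doubly robust closed test that asymptotically controls familywise error over the path. It allows exponentially many covariates, under boundedness and sparse eigenvalue conditions, a bound on the path length, and working models of fixed dimension.

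*Key words and phrases:* Closed testing; Double robustness; Forward stepwise testing; Personalized medicine; Post-selection inference.

## 1. Introduction

Tailoring treatment to a patient requires knowing which baseline covariates modify the treatment effect. When the candidates are numerous, it is natural to add them one at a time and to stop when the best remaining one is no longer significant. The value of this strategy depends on what "significant" means once the data have chosen the earlier covariates.

Qian, Chakraborty, Maiti and Cheung (2019) developed such a procedure for randomized trials and observational studies. Each step tests whether any interaction remains, using a null distribution that accounts for the current search but treats the earlier selections as fixed. Their justification is that, for a fixed distribution with a unique best covariate at each step, the selected set converges. They left two problems open: a diverging number of covariates, and error control over the whole path, for instance by the stopping rules of G'Sell et al. (2016).

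The same calibration is known in linear regression as the max-$t$ test. Buja and Brown (2014) proposed it as valid under arbitrary collinearity. Tibshirani et al. (2016, Section 6.3) noted that it ignores the earlier selections, and described the resulting bias as conservative. That paper and Fithian et al. (2015) obtained exact Gaussian tests by conditioning on the path, and Zhao, Small and Ertefaie (2022) applied conditional inference to effect modification. Splitting or thinning the data gives validity by changing the selection itself (see Perry, Panigrahi and Witten, 2026). Su (2018) and Kozbur (2020) studied when, and how many, inactive covariates enter the path.

A different approach protects against every possible selection rule (Berk et al., 2013; Bachoc, Blanchard and Neuvial, 2018). It can require squared critical values of order $t\log(p/t)$ for models of size $t$. The lower bounds there use a rule that deliberately hunts through submodels for significance. They leave open whether a greedy search, which only tries to improve the fit, needs anything comparable.

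We show that it does. The stepwise calibration can fail with probability tending to one. In the Gaussian model with known variance, two active covariates suffice for forward selection to attain, to first order, the union bound over all models of the given size that contain them. This yields sharp worst-case thresholds for both error criteria. We also prove a lower bound for every valid stopping rule on the forward path, conditional tests included. The constructions all rely on covariates that were significant on entry and later became redundant. A test that checks for such covariates addresses both open problems, under the conditions in the Appendix.

Section 2 introduces the model and shows the failure of the stepwise calibration. Section 3 gives the sharp thresholds and the lower bound for arbitrary rules. Section 4 presents the doubly robust test, and Section 5 discusses limitations. Proofs are in the Supplementary Materials that follow the Appendix.

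## 2. Stepwise Calibration for Randomized Trials

### 2.1 The forward path and its Gaussian limit

We observe $n$ independent copies of covariates $X\in\mathbb R^p$, a treatment $A\in\{0,1\}$ and an outcome $Y$, with
$$E(Y\mid X,A)=h_0(X)+(\alpha_0+X^{\mathsf T}\beta_0)A. \tag{2.1}$$
Let $q_0(X)=P(A=1\mid X)$, and let $S$ be the support of $\beta_0$. Covariates in $S$ are called *active*.

A path is a sequence $\emptyset=J_0\subset J_1\subset\cdots$ with $|J_t|=t$. Step $t$ tests $H_t:S\subseteq J_{t-1}$. Thus $H_t$ is true exactly when $t>\tau$, where $\tau=\min\{k:S\subseteq J_k\}$. A stopping rule $\hat k$ rejects $H_1,\dots,H_{\hat k}$. Its errors are measured by
$$\mathrm{FWER}=P(\hat k>\tau),\qquad \mathrm{FDP}=\frac{(\hat k-\tau)_+}{\max(\hat k,1)},\qquad \mathrm{FDR}=E(\mathrm{FDP}).$$
These criteria are lenient, since an inactive covariate that enters before step $\tau$ is not counted as an error.

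Until Section 4 we work in the Gaussian model
$$y=\mu+\xi,\qquad \mu=\sum_{j=1}^p b_jx_j,\qquad \xi\sim N(0,\mathrm{Id}). \tag{2.2}$$
The *design* $x_1,\dots,x_p$ consists of linearly independent vectors, and $S$ is the support of $b$. Let $P_J$ project on the span of $\{x_j:j\in J\}$. Put $P_J^\perp=\mathrm{Id}-P_J$ and $\mathrm{RSS}(J)=\|P_J^\perp y\|^2$. For $j\notin J$ define
$$u_j(J)=P_J^\perp x_j/\|P_J^\perp x_j\|,\qquad z_j(J)=\langle u_j(J),y\rangle .$$
Forward selection adds the index $j_t$ that maximizes $|z_j(J_{t-1})|$. The maximum is denoted by $Z_t$, so that $Z_t^2=\mathrm{RSS}(J_{t-1})-\mathrm{RSS}(J_t)$. The fitted slope of the entering covariate is $\hat\theta_t=z_{j_t}(J_{t-1})/\|P^\perp_{J_{t-1}}x_{j_t}\|$.

Every instance of (2.2) is a limit of randomized trials. Let $\Sigma$ be the Gram matrix of the design, and let $X$ be bounded and centered with covariance $\Sigma$. Take $q_0=1/2$, $W=A-1/2$, $\beta_0=b/\sqrt n$ and $Y=WX^{\mathsf T}\beta_0+\epsilon$. Here $\epsilon$ is bounded, centered and independent of $(X,A)$, with variance $1/4$.

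With the correct adjustment $E(Y\mid X)=0$, the procedure of Qian et al. is forward regression of $4WY$ on $X$ with an intercept. Its statistics are functions of the sample covariance matrix, which tends to $\Sigma$, and of
$$n^{-1/2}\sum_i(X_i-\bar X)\,4W_iY_i\ \xrightarrow{d}\ N(\Sigma b,\Sigma).$$
The limit is the law of $(\langle x_j,y\rangle)_{j\le p}$. Ties have probability zero, so the path and its statistics converge jointly in law to those of (2.2), and the estimated null covariances converge as well. By a diagonal argument, the failures in Theorems 1–4 therefore also occur in sequences of trials with $p\to\infty$ slowly enough.

### 2.2 Failure of the calibration

Consider three p-values at step $t$:

- the Bonferroni bound $\min\{1,2p\bar\Phi(Z_t)\}$, where $\bar\Phi$ is the standard normal tail;
- the max-$t$ p-value, which compares $Z_t$ with the same statistic computed from fresh noise, holding $J_{t-1}$ fixed;
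- the analogous p-value for $|\hat\theta_t|$, which is the limit of the sampling-from-the-null method of Qian et al.

**Theorem 1.** *Fix integers $s\ge9$ and $\ell\ge1$. For each large $p$ there are a design with Gram matrix $\mathrm{Id}+vv^{\mathsf T}$ and pairwise correlations in $(0,4/(s-4))$, and a vector $b$ with $s$ equal nonzero entries, with the following properties as $p\to\infty$. We have $P(\tau=s+1)\to1$. For each of the three calibrations, the first $s+1+\ell$ p-values tend to zero in probability.*

**Remark 1.** Stopping at the first p-value above $\alpha$ thus gives $\mathrm{FWER}\to1$ and $\liminf\mathrm{FDR}\ge\ell/(s+1+\ell)$, which is arbitrarily close to one. The same holds for the ForwardStop rule of G'Sell et al. (2016) applied to these p-values. The interactions are local, so the pointwise theorems of Qian et al. are not contradicted. What fails is uniformity.

**Remark 2.** The mechanism is visible when $b=0$ and all correlations equal $\rho\in(0,1)$. The first covariate is chosen for its extreme noise. Adjusting for it shifts every other statistic in the opposite direction, and formula (S.1) below gives $Z_2^2/(2\log p)\to1+\rho$ in probability. In Theorem 1, real interactions make the earlier steps significant, so that the biased steps are reached.

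## 3. Sharp Thresholds for the Sequential Test

### 3.1 Threshold rules

Given finite nonrandom thresholds $F_1,F_2,\dots$, let $\hat k$ be the largest $k\ge0$ such that $Z_t^2>F_t$ for all $t\le k$. This is the classical $F$-to-enter rule (Efroymson, 1960), with known variance. For $\alpha\in(0,1)$ and $1\le m\le p$, put
$$\Gamma_m=m\left[1+\sqrt{2\log\{2ep/(m\alpha)\}}\right]^2 .$$
For fixed $\alpha$ and $m=o(p)$ we have $\Gamma_m\sim2m\log(p/m)$.

**Theorem 2.** *Consider model (2.2).*

*(a) The thresholds $F_t=\Gamma_{\max(1,t-2)}$ give $\mathrm{FWER}\le\alpha$ for every design and every $b$.*

*(b) Fix $\varepsilon>0$, and suppose that at some step $t=t_p=o(p)$,*
$$F_t\le2(1-\varepsilon)\max(1,t-2)\log(p/t).$$
*Then, whatever the other thresholds are, the supremum of the FWER over designs and over $b$ with at most two nonzero entries tends to one as $p\to\infty$.*

The Bonferroni value $2\log p$ is therefore correct to first order for three steps. Each later step costs a further factor of about $p$ in multiplicity. For the FDR a constant threshold suffices.

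**Theorem 3.** *In model (2.2), a constant threshold $F>0$ gives $P(\mathrm{FDP}>\Gamma_1/F)\le\alpha$ for every design and every $b$. If $F=2c\log p$ with $c\ge4$ fixed, then*
$$\lim_{p\to\infty}\ \sup_{\text{designs},\,b}\mathrm{FDR}=1/c .$$

For example, a worst-case FDR of $0.1$ requires a constant threshold of $20\log p$, to first order. The designs attaining these constants are nearly collinear. The order of growth in Theorem 2, however, does not require collinearity.

**Theorem 4.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $t\to\infty$, $p\ge2t$ and $F_t\le c_\delta\,t\log(p/t)$. Then $\mathrm{FWER}\to1$ in (2.2) for some coefficients and some designs whose pairwise correlations lie in $[0,\delta]$ and whose variance inflation factors are at most $1+\delta$.*

### 3.2 Arbitrary stopping rules

A rule may use the design and all of $y$, and may be randomized. Call it *valid* for a design if its FWER on the forward path is at most $\alpha$ for every $b$. The evidence left outside a model $J$ is measured by
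$$\Delta(J)=\max_{j\notin J}|\langle u_j(J),\mu\rangle| ,$$
the largest noncentrality among the omitted covariates.

**Theorem 5.** *Consider model (2.2), and fix $K\ge4$ and $\alpha,\varepsilon\in(0,1)$.*

*(a) There is $\pi_0=\pi_0(K,\alpha,\varepsilon)>0$ such that, for every large $p$, there is a design on which every valid rule satisfies*
$$\sup_b P\left\{\hat k<K,\ \Delta(J_{\hat k})^2\ge2(1-\varepsilon)(K-2)\log p\right\}\ge\pi_0 .$$

*(b) For the rule of Theorem 2(a), $P\{\hat k<K,\ \Delta(J_{\hat k})^2\ge8K\log p\}\to0$ as $p\to\infty$, uniformly over designs and $b$.*

**Remark 3.** If the path is computed from independent data, the Bonferroni rule is valid. When it stops within $K$ steps it leaves $\Delta^2\le\{2+o_P(1)\}\log p$, because the strongest omitted covariate at each step is then independent of the noise. Selecting with $y+\xi'$ and testing with $y-\xi'$, for an independent copy $\xi'$ of $\xi$, only doubles this bound. The factor of order $K$ in Theorem 5 is thus the price of following the unperturbed forward path on the data used for testing.

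## 4. A Valid Test that Allows for Double Robustness

We return to model (2.1), with $q_0$ possibly unknown. Let $q(X;\gamma)$ and $h(X;\gamma)$ be working models for $q_0$ and $h_0$. Let $\hat\gamma$ be an estimate of $\gamma$ with estimated influence function $\hat\iota$. Set $X_0=1$, and adjoin the index $0$ to every fitted model. Following Robins (1994) and Qian et al. (2019), we use the estimating functions
$$\Psi_j(\gamma,\beta)=X_j\{A-q(X;\gamma)\}\Big\{Y-h(X;\gamma)-A\sum_{k=0}^p\beta_kX_k\Big\}.$$
Write $\mathbb P_n$ for the sample average, and put $\hat G_{jk}=\mathbb P_n[A\{A-q(X;\hat\gamma)\}X_jX_k]$.

For an index set $I$, let $\hat\beta^I$ be supported on $I$ and solve $\mathbb P_n\Psi_I(\hat\gamma,\beta)=0$. Define
$$R_j(I)=\sqrt n\,\mathbb P_n\Psi_j(\hat\gamma,\hat\beta^I),\qquad \hat\varphi_j=\Psi_j(\hat\gamma,\hat\beta^I)+\{\mathbb P_n\nabla_\gamma\Psi_j(\hat\gamma,\hat\beta^I)\}^{\mathsf T}\hat\iota ,$$
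$$\hat\psi_j=\hat\varphi_j-\hat G_{jI}\hat G_{II}^{-1}\hat\varphi_I,\qquad \hat V(I)=\mathbb P_n\hat\psi\hat\psi^{\mathsf T},\qquad Q(N\mid I)=R_N(I)^{\mathsf T}\hat V_{NN}(I)^{-1}R_N(I).$$
Generalized inverses are used if necessary. Let $\hat c_\alpha(I)$ be the $1-\alpha$ quantile of the largest absolute standardized coordinate, outside $I$, of a $N(0,\hat V(I))$ vector.

Fix $\delta>0$ and a maximal number of steps $K=K_n$. Put $\bar p=\max(p,n)$ and $\kappa_n=(2+\delta)\log\bar p$. The procedure is as follows.

1. Compute $J_1\subset\dots\subset J_K$ from the full data, by forward selection or any other method.
2. Call $I\subseteq J_{K-1}$ *refuted* if at least one of the following holds:
   - (R1) $|R_j(I)|>\hat c_\alpha(I)\hat V_{jj}(I)^{1/2}$ for some $j\notin I$;
   - (R2) $Q(N\mid I)>\kappa_n|N|$ for some nonempty $N\subseteq J_K\setminus I$.
3. Reject $H_t$ if every subset of $J_{t-1}$ is refuted.

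This applies the closure principle of Marcus, Peritz and Gabriel (1976). The penalty in (R2) is of the kind used by Foster and George (1994) and Chen and Chen (2008).

**Theorem 6.** *Suppose that Assumptions (A1)–(A5) in the Appendix hold.*

*(a) The procedure satisfies $\limsup_n\mathrm{FWER}\le\alpha$.*

*(b) Suppose also that $K$ is bounded and $|S|\le K$. There is a constant $C'$ such that, if $\min_{j\in S}|\beta_{0j}|\ge C'\sqrt{\log\bar p/n}$, every false $H_t$ with $t\le K$ is rejected with probability tending to one.*

**Remark 4.** Part (a) requires neither sparsity of $\beta_0$, a minimum signal, nor a unique best covariate. Its assumptions cover the trials corresponding to Theorem 1, with $X_j=\varsigma_j+v_j\varsigma_0$ for independent random signs $\varsigma_j$. Some adjustment is therefore needed under these assumptions.

**Remark 5.** Condition (R1) at $I=J_{t-1}$ is the studentized form of the unadjusted step test. If no group of selected covariates is redundant, in the sense that every proper subset of $J_{t-1}$ satisfies (R2), the closed test rejects whenever the unadjusted test does.

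## 5. Discussion

Accounting for the search at the current step is not enough for a sequential significance test. A covariate that enters as a proxy for missing interactions is also chosen for its noise. That noise stays in the model after the proxy becomes redundant, and a later statistic can collect the noise of all such covariates. Theorems 2 and 3 show that, in the worst case, none of it is lost.

The results are worst-case statements, and they do not indicate how large the distortion is in a given study. We have not analyzed the adaptive $m$-out-of-$n$ calibration of Qian et al. The bounds in Theorem 5 differ by a constant factor, and $\pi_0$ depends on $K$. It remains open whether the factor $K$ is necessary when a fixed positive miss probability is tolerated.

The closed test has cost exponential in $K$, although polynomial in $n$ and $p$, so it suits short paths. A rejection states that some interaction is still missing. It does not certify that the next selected covariate is active.

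## Appendix. Assumptions of Theorem 6

The distribution, $p$ and $K$ may vary with $n$, but the constant $C$ does not. Write $\beta^*=(\alpha_0,\beta_0)$.

**(A1)** Model (2.1) holds, and $|X_j|$, $|Y|$ and $|\alpha_0+X^{\mathsf T}\beta_0|$ are at most $C$.

**(A2)** The dimension of $\gamma$ is fixed, and $0\le q\le1$. On a ball of radius $1/C$ about a nonrandom $\gamma^*$, the functions $q$ and $h$ and their first two derivatives in $\gamma$ are continuous and bounded by $C$. Moreover
$$\hat\gamma-\gamma^*=\mathbb P_n\iota+O_P(1/n),\qquad E\iota=0,\qquad \|\iota\|\le C,\qquad \mathbb P_n\|\hat\iota-\iota\|^2=O_P(1/n).$$

**(A3)** Either $q(\cdot\,;\gamma^*)=q_0$ or $h(\cdot\,;\gamma^*)=h_0$.

**(A4)** Let $G_{jk}=E[A\{A-q(X;\gamma^*)\}X_jX_k]$ and $\varphi_j=\Psi_j(\gamma^*,\beta^*)+\{E\nabla_\gamma\Psi_j(\gamma^*,\beta^*)\}^{\mathsf T}\iota$. Every principal submatrix of $G$ and of $\mathrm{Cov}(\varphi)$ of order at most $2K+1$ has smallest eigenvalue at least $1/C$.

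**(A5)** $(K\log\bar p)^7=o(n)$.

## Supplementary Materials

Put $L=\sqrt{2\log p}$. We use two standard facts about the maximum of $M\ge2$ independent standard normal variables. Its variance is at most one. Its mean is at least a constant times $\sqrt{\log M}$, and is asymptotic to $\sqrt{2\log M}$.

Each construction has $\mu=B\bar\mu$, with $B$ chosen last. Call $|\langle u_j(J),\bar\mu\rangle|$ the *score* of $j$ at $J$. For a fixed design and fixed $\xi$, once $B$ is large, each step selects a covariate of maximal score. The maximal score is positive as long as $S\not\subseteq J$, so $Z_1,\dots,Z_\tau\to\infty$ as $B\to\infty$. Hence, for large $B$ and with probability as close to one as desired, the path follows the scores and its first $\tau$ statistics exceed any given thresholds.

### S1. Proof of Theorem 1

A *factor design* has $x_j=e_j+v_j$, where the $e_j$ are orthonormal and the loadings $v_j$ lie in a space orthogonal to them. Let $\xi_j=\langle e_j,\xi\rangle$, and let $\zeta$ be the projection of $\xi$ on the loading space. Put $\Xi_J=(\mathrm{Id}+\sum_{j\in J}v_jv_j^{\mathsf T})^{-1}$. The normal equations give, for $k\notin J$,
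$$\begin{aligned}\langle x_k,P_J^\perp y\rangle&=b_k+\xi_k+v_k^{\mathsf T}\Xi_J\Big(\sum_{j\notin J}b_jv_j+\zeta-\sum_{j\in J}\xi_jv_j\Big),\\ \|P_J^\perp x_k\|^2&=1+v_k^{\mathsf T}\Xi_Jv_k .\end{aligned}\tag{S.1}$$

Let $f$ be a unit vector and $\nu^2=1/(s-4)$. A *block* consists of $s$ active covariates with loading $\nu f$ and coefficient $B$, together with some inactive *proxies* with loading $2\nu f$.

Suppose $J$ contains $i<s$ active covariates and $k$ proxies. Put $\Xi=\{1+(i+4k)\nu^2\}^{-1}$ and $\omega=(s-i)\nu^2\Xi$. By (S.1), the scores of an active covariate and of a proxy are, respectively,
$$\frac{1+\omega}{\sqrt{1+\nu^2\Xi}}\qquad\text{and}\qquad\frac{2\omega}{\sqrt{1+4\nu^2\Xi}} .$$
At $i=k=0$ we have $\omega=1+4\nu^2$. The proxy score is then strictly larger, because $(1+4\nu^2)(1+\nu^2)>(1+2\nu^2)^2$. When $k=1$ we have $\omega\le1$, so the active score is strictly larger. Proxies differ in (S.1) only through their own noise coordinates. Thus, for large $B$, the proxy with the largest noise enters first, followed by the $s$ active covariates.

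Take one block with $\lfloor p^{1/4}\rfloor$ proxies. Give all other covariates, called the *bulk*, coefficient zero and loading $\nu_0f$, where $\nu_0=\nu/(\ell+1)$. Their scores are at most $\omega/2$, which is below the active score. Hence $\tau=s+1$, and the selected proxy has noise $L/2+o_P(L)$.

Suppose that the $i$ bulk covariates with the smallest noise have entered next, where $0\le i<\ell$. The scalar $\Xi$ now equals a constant $\Xi_i\in(0,1]$ that does not depend on $p$. For a remaining bulk covariate, (S.1) gives
$$\langle x_k,P_J^\perp y\rangle=\xi_k-\Xi_i\nu_0(\nu-i\nu_0)L+o_P(L),$$
and $\nu-i\nu_0\ge2\nu_0$. With probability tending to one, this is largest in absolute value at the smallest remaining $\xi_k=-L+o_P(L)$. There it is at least $(1+2\Xi_i\nu_0^2)L+o_P(L)$ in absolute value.

Since $\|P_J^\perp x_k\|^2=1+\Xi_i\nu_0^2$, both the absolute slope and $|z_k|$ exceed $(1+c)L$ for a constant $c>0$. Each remaining proxy has $|z|\le(1/2+2\nu^2)L+o_P(L)\le0.9L+o_P(L)$. So this bulk covariate enters, and the induction continues for $\ell$ steps.

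All residual norms in (S.1) are at least one. Each of the three p-values is therefore at most $2p\bar\Phi(|\hat\theta_t|)$. This tends to zero at the last $\ell$ steps, and at the first $\tau$ steps by the choice of $B$. ∎

### S2. Proofs of Theorems 2 and 3

**Upper bounds.** For a fixed $N\subseteq S^c$ of size $m$, Gaussian concentration gives
$$P\{\|(P_{S\cup N}-P_S)\xi\|^2>\Gamma_m\}\le\{m\alpha/(2ep)\}^m .$$
There are at most $(ep/m)^m$ such sets, and $\sum_{m\ge1}(\alpha/2)^m\le\alpha$. Put $s=|S|$. With probability at least $1-\alpha$,
$$\mathrm{RSS}(S)-\mathrm{RSS}(J_t)\le\Gamma_{t-s}\quad\text{for all }t>\tau. \tag{S.2}$$
We work on this event. Since $\mathrm{RSS}(J_\tau)\le\mathrm{RSS}(S)$, it follows that
$$Z_{\tau+1}^2+\dots+Z_t^2\le\Gamma_{t-s}. \tag{S.3}$$
Note that $\Gamma_m$ increases in $m$ and $\Gamma_m/m$ decreases.

For Theorem 2(a), take $t=\tau+1$. If $s\ge2$, then (S.3) gives $Z_t^2\le\Gamma_{t-2}=F_t$. If $s\le1$, the greedy choice gives $\mathrm{RSS}(J_s)\le\mathrm{RSS}(S)$. Then (S.2) yields $Z_{s+1}^2+\dots+Z_t^2\le(t-s)\Gamma_1$, so some $i\le t$ has $Z_i^2\le\Gamma_1\le F_i$. In both cases $\hat k\le\tau$.

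For a constant threshold $F$ and $\hat k>\tau$, (S.3) gives $(\hat k-\tau)F\le\hat k\Gamma_1$. This is the first claim of Theorem 3. Applying it with $\alpha=1/\log p$ shows that the worst-case FDR has limit superior at most $1/c$.

**The extremal design.** Let $r,\ell\ge1$, $M=\lfloor(p-2)/(r+\ell)\rfloor$ and $\lambda_1,\dots,\lambda_\ell\in\mathbb R^r$. Take orthonormal vectors $w,f_0,\dots,f_r$ and $e_{gi}$, for $1\le g\le r+\ell$ and $1\le i\le M$. With $\bar f=f_0+\dots+f_r$ and $\eta>0$, define
$$\begin{aligned}x_1&=w+\bar f/(2r+2),\qquad x_2=w,\\ x_{gi}&=f_g+\eta e_{gi}&&(g\le r;\ \text{proxy groups}),\\ x_{r+j,i}&=w+\eta\sum_{g=1}^r\lambda_{jg}f_g-\eta^2e_{r+j,i}&&(j\le\ell;\ \text{late groups}).\end{aligned}$$
Pad the design to $p$ columns with new orthonormal vectors. Take $\mu=B\bar f$, so that $S=\{1,2\}$.

The *winner* of group $g$ is the member that maximizes $\langle e_{gi},\xi\rangle$. Write $e_g^*$ for its basis vector and $\xi_g^*$ for the maximum. The late columns play the role of the nearly collinear predictor in the lower bound of Berk et al. (2013). The remaining columns make forward selection carry out the search.

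**Lemma S1.** *For all small $\eta$ and almost every $\xi$, if $B$ is large, the path selects the $r$ proxy winners, then $x_1$, then $x_2$. Thus $\tau=r+2$. For $J\supseteq J_\tau$, as $\eta\to0$, the vector $u_j(J)$ converges up to sign to the unit residual of column $j$ on the columns $J\setminus J_\tau$ in a reduced design. That design consists of the padding columns and*
$$e_{gi}-e_g^*\quad(\text{unselected proxies}),\qquad \sum_{g=1}^r\lambda_{jg}e_g^*+e_{r+j,i}\quad(\text{late columns}).$$

*Proof.* Suppose $J$ consists of one proxy from each of $k\le r$ groups, and let $\eta\to0$. The scores behave as follows.

- A proxy in an unused group has score tending to one.
- A proxy in a used group has residual norm at least $\eta$, and its residual has inner product $\eta^2/(1+\eta^2)$ with $\bar f$. Its score is at most $\eta$.
- The score of $x_1$ tends to $a d/\sqrt{1+a^2d}\in(0,1/2]$, where $a=1/(2r+2)$ and $d=r+1-k$.
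- All other scores tend to zero.

So the first $r$ steps take one proxy from each group, and the next takes $x_1$. In an unused group the statistics are $(B+\langle f_g,\xi\rangle+\eta\langle e_{gi},\xi\rangle)/\sqrt{1+\eta^2}$, so the proxy taken is the winner.

Once $x_1$ has entered, $P_J^\perp\bar f$ is a nonzero multiple of $P_J^\perp x_2$. By the Cauchy–Schwarz inequality and linear independence, $x_2$ then has the unique largest score.

Modulo the span of $J_\tau$, an unselected proxy equals $\eta$ times its reduced column, and a late column equals $-\eta^2$ times its reduced column. The span of $J_\tau$ converges to that of $w,f_0,\dots,f_r$, which is orthogonal to the reduced columns. These columns are linearly independent, so the unit residuals converge. ∎

The statistics after step $\tau$ do not depend on $B$. For each $p$ we choose $\eta$ small and then $B$ large. Strict inequalities among the reduced statistics and the thresholds then carry over to the actual path, with an arbitrarily small loss of probability.

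**Proof of Theorem 2(b).** For $t\le3$, use an orthonormal design with $t-1$ large coefficients. Then $Z_t/L\to1$ in probability.

For $t\ge4$, take $r=t-3$, $\ell=1$ and $\lambda_1=(1,\dots,1)$. Then $\tau=t-1$. The reduced statistic of the late winner at step $t$ is
$$(t-2)^{-1/2}(\xi_1^*+\dots+\xi_{t-2}^*).$$
Its variance is at most one, and its squared mean is asymptotic to $2(t-2)\log(p/t)$. By Chebyshev's inequality, $P(\hat k\ge t>\tau)\to1$. ∎

**The lower bound in Theorem 3.** Fix a rational $\rho>c-1\ge3$, and fix $\ell$ such that $r=\rho\ell$ is an integer. Put $d=\lfloor\rho\rfloor$ and $\omega=\sqrt{\rho/d}\ge1$. Choose disjoint sets $D_1,\dots,D_\ell\subseteq\{1,\dots,r\}$ of size $d$, with union $D$. Set
$$\lambda_j=\omega(\mathbf 1_{D_j}-\mathbf 1_D/\ell)+\mathbf 1/\ell .$$
Direct calculation gives $\lambda_i^{\mathsf T}\lambda_j=\rho\,1\{i=j\}$, $\lambda_j^{\mathsf T}\mathbf 1=\rho$ and $\sum_j\lambda_j=\mathbf 1$.

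For $U\subseteq\{1,\dots,\ell\}$ and $a=|U|/\ell$, each coordinate of $\sum_{j\in U}\lambda_j$ equals $\omega(1-a)+a$, $a(1-\omega)$ or $a$. It is therefore at most $\omega$ in absolute value.

The reduced columns of the late winners are $m_j=\sum_g\lambda_{jg}e_g^*+e_{r+j}^*$. They are orthogonal, have squared norm $1+\rho$, and sum to $\sum_{g\le r+\ell}e_g^*$. Every $\xi_g^*$ equals $L+o_P(L)$, and all noise coordinates are at most $L+o_P(L)$ in absolute value.

Suppose that after step $\tau$ exactly the late winners outside a nonempty set $U$ have entered. A column in a late group $j\in U$ is orthogonal to them. Its statistic is
$$\{\rho L+\langle e_{r+j,i},\xi\rangle+o_P(L)\}/\sqrt{1+\rho},$$
where the $o_P(L)$ term does not depend on $i$. This is largest in absolute value at the winner, where it equals $\sqrt{1+\rho}\,L+o_P(L)$.

Padding columns have statistics at most $L+o_P(L)$. Modulo the selected columns, every other candidate equals $e_{gi}-e_g^*$ for a non-winner $i$. Its residual has norm at least one, so its absolute statistic is at most
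$$L+L\Big|\Big\langle e_g^*,\sum_{j\in U}m_j\Big\rangle\Big|+o_P(L)\le(1+\omega)L+o_P(L).$$
Since $\rho>3$, we have $(d-1)\omega>2$, which is equivalent to $(1+\omega)^2<1+\rho$.

Hence the $\ell$ late winners enter next, each with $Z_t^2>cL^2$. With probability tending to one, $\mathrm{FDP}\ge\ell/(\rho\ell+\ell+2)$. Let $\ell\to\infty$ and then $\rho\downarrow c-1$. ∎

### S3. Proof of Theorem 4

Choose the block size $s\ge9$ of Section S1 so that $5\nu^2\le\delta$. Put $r=\lfloor(t-1)/(s+1)\rfloor$ and $M=1+\lfloor(p-t)/r\rfloor$, so that $M\ge p/t\ge2$. Take orthonormal factors $f_0,\dots,f_r$ and $0<\eta\le\nu$.

Block $g\le r$ has $s$ active covariates with loading $\nu f_g$ and coefficient $B\eta^g$. It has $M$ proxies with loading $\bar v_g=2\nu f_g+\eta r^{-1/2}f_0$. Add one inactive covariate $x_0$ with loading $\nu f_0$. Complete the design with covariates of loading zero, of which $t-1-r(s+1)$ have coefficient $B$ and the rest are inactive. These do not affect the other statistics. Every loading has squared norm at most $\delta$, which gives the stated bounds on correlations and variance inflation.

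Suppose the blocks before $g$ have each contributed one proxy and all their active covariates. Suppose also that block $g$ has contributed at most one proxy, and that later blocks are untouched. Then $\Xi_J^{-1}$ differs from its value at $\eta=0$ by at most $4\nu\eta+\eta^2$ in operator norm, and both matrices dominate the identity.

By (S.1), the scores divided by $\eta^g$ are within $O(\eta)$ of those in Section S1 for block $g$. They are $O(\eta)$ for the other blocks and for $x_0$. The implied constants depend only on $s$. Fix $\eta=\eta(s)$ small enough to preserve the strict inequalities of Section S1. The blocks are then completed in order, each contributing the proxy with the largest noise $\xi_g^*$, and $\tau=t-1$.

Let $V=(\bar v_1,\dots,\bar v_r)$ and $\Lambda=\mathrm{Id}+s\nu^2\sum_{g=1}^rf_gf_g^{\mathsf T}$. At $J=J_\tau$ we have $\Xi_JV=\Lambda^{-1}V(\mathrm{Id}+V^{\mathsf T}\Lambda^{-1}V)^{-1}$. Therefore
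$$f_0^{\mathsf T}\Xi_J\bar v_g=\frac{\eta r^{-1/2}}{1+4\nu^2/(1+s\nu^2)+\eta^2}\ge\frac{\eta}{3\sqrt r}.$$
By (S.1), $z_0(J)$ is a linear combination of the $\xi_g^*$ and of standard normal variables, all independent. Its coefficient vector is nonrandom and has norm one. The $\xi_g^*$ share a coefficient of absolute value at least $\nu\eta/(6\sqrt r)$.

Thus $z_0(J)$ has variance at most one, and its squared mean is at least $2c_\delta\,t\log(p/t)$ for some $c_\delta>0$. Chebyshev's inequality completes the proof. ∎

### S4. Proof of Theorem 5

For (b), stopping at $\hat k<K$ and a union bound give
$$\Delta(J_{\hat k})\le\sqrt{F_K}+\max_{|N|\le K}\|P_N\xi\|\le\{\sqrt{K-2}+\sqrt K+o_P(1)\}L,$$
uniformly in the design and in $b$. This is below $2\sqrt K\,L$ with probability tending to one.

For (a), use the design of Theorem 2(b) with $t=K$, which has $K-2$ groups. We perturb its mean by a sparse mixture on the detection boundary of Ingster (1997); see also Donoho and Jin (2004). Choose $a\in(1/2,1)$ with $a^2>1-\varepsilon$, and define
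$$M\bar\Phi(c_M)=1,\qquad \vartheta=ac_M,\qquad \pi=\exp(\vartheta^2/2-\vartheta c_M).$$
Mark each $e_{gi}$ independently with probability $\pi$, and let $v$ be $\vartheta$ times the sum of the marked vectors.

We may treat $B\bar f+v$ as an admissible mean. In model (2.2), the component of $y$ orthogonal to the design is independent noise, and can be absorbed into the randomization of the rule. Projecting $v$ on the span of the design then changes neither the law of the path and $\hat k$, nor $\Delta$.

Now write $\xi=y-B\bar f$, and define the winners from this vector. Let $P_0$ denote the law when $v=0$. Let $\mathcal G$ be the event that the first $K-1$ steps are as in Lemma S1. Choose $\eta$ and $B$ so that $P_0(\mathcal G)\to1$ and the following two properties hold on $\mathcal G$, for each of the finitely many $v$.

- If all $K-2$ winners are marked, then $\Delta(J_{K-1})\ge\sqrt{K-2}\,\vartheta-1$. This holds for small $\eta$, by the convergence of the unit residual of the late winner.
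- For $k<K-1$ we have $\Delta(J_k)\ge\sqrt{K-2}\,\vartheta$. This holds for large $B$.

Since $c_M\sim L$, the event in (a) occurs for large $p$ whenever $\mathcal G$ holds, $\hat k<K$ and all winners are marked.

Put $w_{gi}=\pi\exp(\vartheta\langle e_{gi},\xi\rangle-\vartheta^2/2)=\exp\{\vartheta(\langle e_{gi},\xi\rangle-c_M)\}$, and let $i_g$ index the winner of group $g$. By a change of measure, the prior average of the probability of these three events is
$$E_0\Big[1\{\mathcal G,\ \hat k<K\}\prod_{g=1}^{K-2}\Lambda_g\Big],\qquad \Lambda_g=w_{gi_g}\prod_{i\ne i_g}(1-\pi+w_{gi}). \tag{S.4}$$

We claim that $\log\Lambda_g$ is bounded below in $P_0$-probability. The Gumbel limit gives $c_M(\xi_g^*-c_M)=O_P(1)$, so $\log w_{gi_g}=O_P(1)$. Let $T_i=w_{gi}1\{w_{gi}\le1\}-\pi$, and let $\phi$ be the standard normal density. The bound $\bar\Phi(x)\le\phi(x)/x$ gives
$$|E_0T_i|=\pi\bar\Phi(c_M-\vartheta)\le\frac{\phi(c_M)}{(1-a)c_M},$$
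$$E_0T_i^2\le\pi^2e^{\vartheta^2}\bar\Phi(2\vartheta-c_M)+\pi^2\le\frac{\phi(c_M)}{(2a-1)c_M}+\pi^2 .$$
Here $M\phi(c_M)\sim c_M$, and $M\pi^2\to0$ because $2a-a^2>1/2$. Hence $\sum_iT_i$ and $\sum_iT_i^2$ are $O_P(1)$. Also $\Lambda_g\ge\tfrac12w_{gi_g}\prod_i(1+T_i)$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. The claim follows.

Consequently there is $c_0>0$ such that $P_0(\prod_g\Lambda_g<c_0)\le(1-\alpha)/2$ for all large $p$. Under $P_0$ we have $\tau=K-1$ on $\mathcal G$, so validity gives $P_0(\mathcal G,\hat k<K)\ge1-\alpha-o(1)$. Thus (S.4) is at least $\pi_0=c_0(1-\alpha)/4$ for large $p$. Some $v$ attains at least the prior average. ∎

### S5. Proof of Theorem 6

If a true hypothesis is rejected, then $|S|<K$ and the nonrandom set $S$ is refuted. For (a), it therefore suffices to study $I=S$. Put $r_n=\sqrt{\log\bar p/n}$. All bounds below are uniform in $j$.

*Expansion.* By (2.1) and (A3),
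$$E\Psi_j(\gamma^*,\beta^*)=E[X_j\{q_0-q(\cdot\,;\gamma^*)\}\{h_0-h(\cdot\,;\gamma^*)\}]=0 .$$
So the $\varphi_j$ are centered and bounded. Let $\hat s=\mathbb P_n\Psi(\hat\gamma,\beta^*)$. Taylor's theorem and Hoeffding's inequality give
$$\|\hat s-\mathbb P_n\varphi\|_\infty=O_P(r_n/\sqrt n),\qquad \max_{j,k}|\hat G_{jk}-G_{jk}|=O_P(r_n). \tag{S.5}$$
They also give $\|\hat s\|_\infty\le C_1r_n$ with probability tending to one, for a constant $C_1$.

Put $a_j=G_{SS}^{-1}G_{Sj}$, and let $\hat a_j$ be its sample version. Since $G$ is positive semidefinite, $\|a_j\|_2^2\le CG_{jS}G_{SS}^{-1}G_{Sj}\le CG_{jj}$, and so $\|a_j\|_1=O(\sqrt K)$. The identity
$$\hat a_j-a_j=\hat G_{SS}^{-1}\{(\hat G-G)_{Sj}-(\hat G-G)_{SS}\,a_j\}$$
gives $\|\hat a_j-a_j\|_1=O_P(K^{3/2}r_n)$.

Let $\psi_j=\varphi_j-a_j^{\mathsf T}\varphi_S$ and $V=\mathrm{Cov}(\psi)$. Then $|\psi_j|=O(\sqrt K)$. By (A4), the eigenvalues of $V_{NN}$ are at least $1/C$ whenever $N\subseteq S^c$ and $|N|\le K$.

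Because $\Psi$ is affine in $\beta$, we have $R_j(S)=\sqrt n(\hat s_j-\hat a_j^{\mathsf T}\hat s_S)$ and $\|\hat\beta^S-\beta^*\|_1=O_P(Kr_n)$. In $L^2(\mathbb P_n)$ it follows that $\hat\varphi_j-\varphi_j=O_P(Kr_n)$ and $\hat\psi_j-\psi_j=O_P(K^{3/2}r_n)$. Hence
$$R_j(S)-\sqrt n\,\mathbb P_n\psi_j=O_P(K^{3/2}\sqrt n\,r_n^2),\qquad \max_{j,k}|\hat V_{jk}(S)-V_{jk}|=O_P(K^2r_n). \tag{S.6}$$

*Condition (R1).* We use three published bounds for the largest absolute coordinate of a centered $p$-vector with unit variances. Each holds up to an absolute constant.

1. For a normalized sum of $n$ i.i.d. vectors with coordinates bounded by $B_n$, the Kolmogorov distance from the Gaussian counterpart is at most $\{B_n^2\log^7(pn)/n\}^{1/6}$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
2. The Gaussian maximum falls in any interval of length $x$ with probability at most $x\sqrt{\log(2p)}$ (ibid., Lemma A.1).
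3. If two Gaussian covariance matrices differ entrywise by at most $x$, the Kolmogorov distance between the maxima is at most $x^{1/3}\max\{1,\log(2p/x)\}^{2/3}$ (Chernozhukov, Chetverikov and Kato, 2015, Theorem 2).

By (S.6), the studentized scores differ from $\sqrt n\,\mathbb P_n\psi_j/V_{jj}^{1/2}$ by $O_P(K^{5/2}\log\bar p/\sqrt n)$. Under (A5) this is $o_P(1/\sqrt{\log\bar p})$. The first two bounds, with $B_n=O(\sqrt K)$, show that their maximum has asymptotically the Gaussian law determined by $V$. The third shows that $\hat c_\alpha(S)$ is a $1-\alpha+o_P(1)$ quantile of that law. So (R1) holds at $S$ with probability at most $\alpha+o(1)$.

*Condition (R2).* Put $\Upsilon_N=\sqrt n\,V_{NN}^{-1/2}\mathbb P_n\psi_N$. Since $K^3r_n\to0$, (S.6) gives
$$Q(N\mid S)^{1/2}\le\{1+o_P(1)\}\|\Upsilon_N\|+o_P(|N|^{1/2}),$$
uniformly over $N\subseteq S^c$ with $1\le|N|\le K$.

Each unit projection of $V_{NN}^{-1/2}\psi_N$ has variance one and is bounded by $O(K)$. For $x=O(\sqrt{K\log\bar p})$, Bernstein's inequality bounds the probability that the corresponding projection of $\Upsilon_N$ exceeds $x$ by $\exp[-x^2/\{2+o(1)\}]$.

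Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2(2+\delta/2)>2$. The unit sphere of $\mathbb R^m$ has an $\varepsilon$-net of at most $(3/\varepsilon)^m$ points. So for some $c>0$ and $|N|=m$,
$$P\{\|\Upsilon_N\|^2>(2+\delta/2)m\log\bar p\}\le(3/\varepsilon)^m\,\bar p^{-(1+c)m}.$$
The sum over all $N$ is at most $\sum_{m\ge1}(3\bar p^{-c}/\varepsilon)^m\to0$. Thus (R2) holds at $S$ with probability $o(1)$, which proves (a).

*Part (b).* Let $|I|<K$ and $N=S\setminus I\ne\emptyset$. Then
$$n^{-1/2}R_N(I)=(\hat G_{NN}-\hat G_{NI}\hat G_{II}^{-1}\hat G_{IN})\beta_N^*+\hat s_N-\hat G_{NI}\hat G_{II}^{-1}\hat s_I .$$
Since $K$ is bounded, (A4) and (S.5) show that the following hold for all such $I$, with probability tending to one. The Schur complement has eigenvalues at least $1/(2C)$. The last two terms have norm at most a constant times $r_n$. The estimate $\hat\beta^I$, and hence each $\hat V_{jj}(I)$, is bounded by a constant.

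Moreover $\hat c_\alpha(I)\le\sqrt{2\log(2p/\alpha)}$. For $C'$ large enough, (R1) therefore refutes every such $I$. If $H_t$ is false, every subset of $J_{t-1}$ is of this form, so $H_t$ is rejected. ∎

## References

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electron. J. Statist.* **12**, 3736–3757.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* **41**, 802–837.

Buja, A. and Brown, L. (2014). Discussion: "A significance test for the lasso". *Ann. Statist.* **42**, 509–517.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759–771.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162**, 47–70.

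Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309–2352.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

Efroymson, M. A. (1960). Multiple regression analysis. In *Mathematical Methods for Digital Computers*. Wiley, New York.

Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R. J. (2015). Selective sequential model selection. arXiv:1512.02565.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22**, 1947–1975.

G'Sell, M. G., Wager, S., Chouldechova, A. and Tibshirani, R. (2016). Sequential selection procedures and false discovery rate control. *J. Roy. Statist. Soc. Ser. B* **78**, 423–444.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47–69.

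Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica* **88**, 2147–2173.

Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* **63**, 655–660.

Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

Qian, M., Chakraborty, B., Maiti, R. and Cheung, Y. K. (2019). A sequential significance test for treatment by covariate interactions. arXiv:1901.08738.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* **23**, 2379–2412.

Su, W. J. (2018). When is the first spurious variable selected by sequential regression procedures? *Biometrika* **105**, 517–527.

Tibshirani, R. J., Taylor, J., Lockhart, R. and Tibshirani, R. (2016). Exact post-selection inference for sequential regression procedures. *J. Amer. Statist. Assoc.* **111**, 600–620.

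Zhao, Q., Small, D. S. and Ertefaie, A. (2022). Selective inference for effect modification via the lasso. *J. Roy. Statist. Soc. Ser. B* **84**, 382–413.
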